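\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\hU}{\widehat{\mathcal{U}}}
\newcommand{\hV}{\widehat{\mathcal{V}}}
\newcommand{\bT}{\overline{T}}
\newcommand{\bA}{\overline{A}}
\newcommand{\bu}{\overline{u}}
\newcommand{\bw}{\overline{w}}

\title{An Elementary Proof of the Finite Sample Pole Bounds\\ for the Ho-Kalman Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
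Sun and Wang showed that the Ho-Kalman algorithm locates the poles of an $n$-dimensional linear system to within $\mathcal{O}(T^{-1/2n})$, up to logarithms, from one trajectory of length $T$, and to within $\mathcal{O}(N^{-1/2n})$ from $N$ trajectories. Their proofs quote a robustness theorem for balanced realizations and earlier least-squares estimates, one of which rests on generic chaining. We give a short proof that uses none of these. Compressing the true Hankel matrices by the \emph{estimated} singular vectors does not move the true poles, so no alignment of singular vectors is needed and the error is given by one matrix identity. The statistical estimates follow from Chernoff bounds. All constants are explicit, and the error parameters are smaller than the original ones.
\end{abstract}

\section{Introduction}\label{sec:intro}

The poles of a linear time-invariant (LTI) system decide whether it is stable and how fast it responds. We study how accurately they can be learned from finitely many inputs and outputs of
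\begin{equation}\label{sys}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+Du_k+v_k. \tag{\textsf{LTI}}
\end{equation}
The input $u_k\in\mathbb{R}^p$ and the output $y_k\in\mathbb{R}^m$ are observed. The state $x_k\in\mathbb{R}^n$ and the noises $w_k,v_k$ are not.

A standard method fits the Markov parameters by least squares and passes them to the Ho-Kalman algorithm~\cite{HK}. Oymak and Ozay~\cite{OO} analyzed it for one trajectory, and Zheng and Li~\cite{ZL} for many. These works, like the related analyses~\cite{TP,SRD,DM}, compare the estimated realization with a balanced one up to an orthogonal change of basis.

Sun and Wang~\cite[Theorems 2 and 5]{SW} obtained pole bounds by applying Elsner's inequality~\cite{El} to such a comparison. That step is short, and the work lies in the quoted results. The deterministic part of~\cite{OO} aligns the estimated Hankel factors with the true ones by the Procrustes lemma of Tu et al.~\cite{Tu}, and then perturbs two pseudo-inverses. Its statistical part uses the chaining bound of Krahmer, Mendelson and Rauhut~\cite{KMR} and analyzes each of three noise sources separately. We are not aware of another proof of these pole bounds.

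This paper proves them directly from \eqref{sys}.
\begin{itemize}
\item The \textbf{perturbation analysis} is reduced to Pythagoras' theorem and the identity~\eqref{key}. The Procrustes lemma and the perturbation of pseudo-inverses drop out.
\item For a \textbf{single trajectory}, we obtain the main theorem~\cite[Theorem 2]{SW} with its error parameter divided by $\sqrt n$. Two Chernoff bounds suffice: one for the inputs, and one for all the noise at once.
\item For \textbf{multiple trajectories}, we obtain~\cite[Theorem 5]{SW} with its error parameter divided by $\sqrt{nK}$. We include a perturbation hypothesis that its original proof needs but its statement omits, and we show that the statement is false without it.
\end{itemize}

The ingredients have precedents. Writing the true model in coordinates supplied by estimated singular vectors is the device of Hsu, Kakade and Zhang~\cite{HKZ} for hidden Markov models; we apply it on both sides of the Hankel matrices. Treating poles as eigenvalues of a pencil is classical in signal processing~\cite{HS,Mo}, and a non-orthogonal change of basis also appears in a recent analysis of ESPRIT~\cite{HL}. The passage from matrices to eigenvalues is Elsner's argument, which we reproduce. Lemma~\ref{lem:gram} uses the method of Ahlswede and Winter~\cite{AW}. Lemma~\ref{lem:cross} combines the lag-by-lag estimate of~\cite{ZL} with the usual Chernoff and net argument for Gaussian quadratic forms, used for Toeplitz matrices in~\cite{TP2}.

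Section~\ref{sec:setup} describes the estimator and Section~\ref{sec:main} states the results. The proofs are in the Appendix.

\textbf{Notations}: $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ are the spectral and Frobenius norms. We write $\sigma_j(M)$, $\lambda(M)$, $\spr(M)$ and $M^\dagger$ for the $j$-th largest singular value, the spectrum, the spectral radius and the pseudo-inverse of $M$. The symbol $\preceq$ is the semidefinite order, and $q\triangleq p+m+n$.

\section{Problem Setup}\label{sec:setup}

The following assumptions, those of~\cite{SW}, are in force throughout.

\begin{assumption}\label{as:min}
The realization $(A,B,C,D)$ is controllable and observable, and its order $n$ is known.
\end{assumption}

\begin{assumption}
Every trajectory starts at $x_0=0$. The vectors $u_k\sim\mathcal N(0,\sigma_u^2I)$, $w_k\sim\mathcal N(0,\sigma_w^2I)$ and $v_k\sim\mathcal N(0,\sigma_v^2I)$ are all independent, and $\sigma_u,\sigma_w,\sigma_v>0$.
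\end{assumption}

\subsection{Least-squares procedure}

Fix $K_1,K_2\ge n$, let $K=K_1+K_2+1$, and put
\[
G\triangleq\begin{bmatrix}D&CB&\cdots&CA^{K-2}B\end{bmatrix},\qquad
F\triangleq\begin{bmatrix}0&C&\cdots&CA^{K-2}\end{bmatrix}.
\]
Let $\bu_k$ stack $u_k,\dots,u_{k-K+1}$, and define $\bw_k$ likewise. Signals at negative times are zero. Iterating \eqref{sys} gives
\[
y_k=G\bu_k+r_k,\qquad r_k\triangleq v_k+F\bw_k+e_k,\qquad e_k\triangleq CA^{K-1}x_{k-K+1}.
\]
The residual $r_k$ involves only inputs up to time $k-K$, so it is independent of $\bu_k$.

Let $U$, $Y$ and $R$ be the matrices with rows $\bu_k^\top$, $y_k^\top$ and $r_k^\top$, where the rows range as follows.
\begin{itemize}
\item \textbf{Single trajectory} of length $T$: over the $\bT=T-K+1$ times $K-1\le k\le T-1$.
\item \textbf{Multiple trajectories}: over $0\le k\le K-1$ in each of $N$ independent runs. Here $e_k=0$.
\end{itemize}
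In both cases the estimate is $\widehat G^\top=(U^\top U)^{-1}U^\top Y$, so
\begin{equation}\label{ls}
(\widehat G-G)^\top=(U^\top U)^{-1}U^\top R=U^\dagger R.
\end{equation}

\subsection{Ho-Kalman algorithm}

Let $H$ be the Hankel matrix with blocks $CA^{i+j}B$, $0\le i<K_1$, $0\le j\le K_2$. Deleting its last block column gives $H^-$, and deleting its first gives $H^+$. Form $\widehat H$ and $\widehat H^\pm$ from the corresponding blocks of $\widehat G$. The algorithm computes the rank-$n$ truncated singular value decomposition $\widehat L=\hU\widehat\Sigma\hV^\top$ of $\widehat H^-$ and returns
\[
\widehat A=\widehat\Sigma^{-1/2}\,\hU^\top\widehat H^+\hV\,\widehat\Sigma^{-1/2}.
\]
Let $L=\cU\Sigma\cV^\top$ and $\bA$ be the same objects computed from $G$, and put $O=\cU\Sigma^{1/2}$ and $Q=\Sigma^{1/2}\cV^\top$.

We have $H^-=O_0Q_0$ and $H^+=O_0AQ_0$, where the observability and controllability matrices $O_0,Q_0$ have rank $n$ by Assumption~\ref{as:min}. Hence $L=H^-$ and $\sigma\triangleq\sigma_n(H^-)>0$. The rank factorizations $OQ$ and $O_0Q_0$ differ by a change of basis. Therefore $\bA$ is similar to $A$, and
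\begin{equation}\label{fact}
H^-=OQ,\qquad H^+=O\bA Q,\qquad \|\bA\|\le\|H^+\|/\sigma .
\end{equation}

\section{Finite Sample Analysis of System Poles}\label{sec:main}

\begin{definition}[Hausdorff distance]
For square matrices $M,M'$, the distance $d_{\rm H}(M,M')$ is the least $d$ such that every eigenvalue of either matrix lies within $d$ of an eigenvalue of the other.
\end{definition}

The bounds involve the increasing function
\[
f(x)\triangleq\bigl(x+2\|\bA\|\bigr)^{1-\frac1n}x^{\frac1n}\qquad(x\ge0)
\]
and the perturbation condition of~\cite{OO,SW},
\begin{equation}\label{P}
\|L-\widehat L\|\le\sigma/2. \tag{P}
\end{equation}
Both settings rest on one deterministic statement.

\begin{theorem}\label{thm:det}
Let $\varepsilon\triangleq\|\widehat H-H\|$. If \eqref{P} holds, then
\[
d_{\rm H}(\widehat A,\bA)\le f(\eta),\qquad
\eta\triangleq\frac4\sigma\Bigl(1+\frac{\|H^+\|}{\sigma}\Bigr)\varepsilon\le\frac{8\|H\|}{\sigma^2}\,\varepsilon .
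\]
Condition \eqref{P} holds whenever $\varepsilon\le\sigma/4$.
\end{theorem}

\subsection{Single-trajectory setting}

Let $\sigma_u=1$ and $\rho\triangleq\spr(A)<1$. As in~\cite{OO,SW}, put $\bT_0\triangleq Kq\log^2(Kq)$ and
\begin{gather*}
\Phi\triangleq\sup_{\tau\ge0}\frac{\|A^\tau\|}{\rho^{\tau/2}},\qquad
\Gamma_\infty\triangleq\sum_{i\ge0}A^i(\sigma_w^2I+BB^\top)(A^\top)^i,\\
\sigma_e\triangleq\Phi\,\|CA^{K-1}\|\sqrt{\frac{K\|\Gamma_\infty\|}{1-\rho^K}} .
\end{gather*}
If $\rho=0$, then $A^{K-1}=0$, so $e_k=0$ and we take $\sigma_e=0$. The total noise level is $s\triangleq\sigma_v+\sigma_w\|F\|+\sigma_e$.

\begin{theorem}[cf.\ Theorem 2 in~\cite{SW}]\label{thm:single}
Fix $\kappa\ge1$, let $\mathcal C=512\,s\sqrt\kappa$, and suppose
\begin{equation}\label{burn}
\bT\ge64\,\kappa\,\bT_0\log^2(\bT q).
\end{equation}
There is an event of probability at least $1-\exp\bigl(-\kappa\log^2(Kq)\log^2(\bT q)\bigr)$ on which \eqref{P} implies
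\[
d_{\rm H}(\widehat A,\bA)\le f\Bigl(\frac{\Delta}{\sqrt n}\Bigr)\le\bigl(\Delta+2\|\bA\|\bigr)^{1-\frac1n}\Delta^{\frac1n},
\qquad
\Delta\triangleq\frac{\mathcal C\sqrt{nK}\log(\bT q)\|H\|}{\sigma^2}\sqrt{\frac{\bT_0}{\bT}} .
\]
If also $\bT/\log^2(\bT q)\ge\mathcal C^2K\bT_0/(4\sigma^2)$, then \eqref{P} holds on that event.
\end{theorem}

\begin{remark}
Sun and Wang assume that $s$ is bounded, which makes $\mathcal C$ a constant. They also assume $\rho^K\le0.99$, which we do not need. Their probability is specified by reference to~\cite[Theorem 3.1]{OO}. The failure probability there includes the term $\exp(-\log^2(2Kp)\log^2(2Tp))$ from the bound on $U^\top U$ (see also~\cite[Appendix A.1]{La}). With $\kappa=16$, ours is smaller than this term.

Up to a constant, \eqref{burn} is the sample-size hypothesis of that same theorem, so~\cite{SW} inherits it without displaying it. It follows from their displayed condition $\bT/\log^2(\bT q)=\Omega(K\bT_0/\sigma^2)$ when $\sigma^2=\mathcal O(K)$. For very large $\sigma$, the displayed condition alone would allow $\bT<Kp$, where $\widehat G$ is undefined.
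\end{remark}

\subsection{Multiple-trajectory setting}

Here $A$ need not be stable. For $0<\delta<1$, the constants of~\cite{ZL,SW} are
\begin{gather*}
C_1\triangleq8\sqrt{2K(K+1)(p+m)\log(27K/\delta)},\\
C_2\triangleq16\|F\|\sqrt{\bigl(\tfrac{K^3}3+\tfrac{K^2}2+\tfrac K6\bigr)\,2(p+n)\log(27K/\delta)},\\
\Delta'\triangleq\frac{9\sqrt n}{\sigma}\Bigl(\frac{\|H^+\|}{\sigma}+2\Bigr)\sqrt{\min\{K_1,K_2+1\}}\;\frac{\sigma_vC_1+\sigma_wC_2}{\sigma_u\sqrt N}.
\end{gather*}

\begin{theorem}[cf.\ Theorem 5 in~\cite{SW}]\label{thm:multi}
Suppose $N\ge8pK+16\log(3/\delta)$. There is an event of probability at least $1-\delta$ on which \eqref{P} implies
\[
d_{\rm H}(\widehat A,\bA)\le f\Bigl(\frac{\Delta'}{\sqrt{nK}}\Bigr)\le\bigl(\Delta'+2\|\bA\|\bigr)^{1-\frac1n}(\Delta')^{\frac1n}.
\]
If $\Delta'\le9\sqrt{nK}$, then \eqref{P} holds on that event.
\end{theorem}

\begin{remark}
Our condition on $N$ is weaker than the one in~\cite{SW}. Their statement omits \eqref{P}, although the robustness theorem quoted in its proof assumes it. Theorem~\ref{thm:multi} gives their statement as printed whenever its error bound is at most $9\sqrt{nK}$. Appendix~\ref{app:ex} shows that some restriction is necessary.
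\end{remark}

\section{Conclusion}

Poles are invariant under all similarities, so bounding their error does not require an orthogonal alignment of realizations. Using this freedom, we proved the pole bounds of~\cite{SW} by elementary means. The argument does not give the orthogonal alignment of~\cite{OO}. The separate estimate in~\cite[Theorem 3]{SW} of how small $\sigma$ can be plays no part in the pole bounds, and we have not treated it.

\appendix
\section{Appendix}

\subsection{Some lemmas}

\begin{lemma}[Standard net bound]\label{lem:net}
Let $W$ be a random $p\times d$ matrix with $\Prob(a^\top Wb>\tau)\le e^{-t}$ for all unit vectors $a,b$. Then $\Prob(\|W\|>2\tau)\le9^{p+d}e^{-t}$.
\end{lemma}

\begin{proof}
The two unit spheres have $\frac14$-nets of at most $9^p$ and $9^d$ points~\cite[Corollary 4.2.13]{Ve}. The net points $a,b$ nearest to the top singular vectors satisfy $a^\top Wb\ge\|W\|/2$. Take a union bound.
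\end{proof}

The next two lemmas concern a single trajectory with $\sigma_u=1$ and $\rho<1$. In both, $0<\delta<1$ and
\[
\ell\triangleq\log(2Kq/\delta),\qquad \bT\ge T_\delta\triangleq32Kq\ell .
\]

\begin{lemma}\label{lem:gram}
With probability at least $1-\delta/2$, we have $U^\top U\succeq(\bT/8)I$.
\end{lemma}

\begin{proof}
Take $M=\lfloor\bT/(2K)\rfloor\ge\bT/(4K)\ge8q\ell$ disjoint segments of the input, each of length $2K$. Let $Z_i$ be the sum of $\bu_k\bu_k^\top$ over the last $K$ times of segment $i$. The $Z_i$ are independent, $\E Z_i=KI$, and $U^\top U\succeq\sum_iZ_i$.

The matrix $J_{kl}=\E\,\bu_k\bu_l^\top$ is a shift. Its norm is at most $1$, and its trace is $Kp$ if $k=l$ and $0$ otherwise. The Gaussian fourth-moment formula gives
\[
\E Z_i^2=\sum_{k,l}\bigl(I+J_{kl}^2+(\tr J_{kl})J_{kl}\bigr)\preceq K^2(p+2)I\preceq K^2qI .
\]
Let $\theta=1/(2Kq)$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get $\E e^{-\theta Z_i}\preceq e^{-3/(8q)}I$. The Golden--Thompson inequality $\tr e^{X+X'}\le\tr(e^Xe^{X'})$ for symmetric $X,X'$~\cite[Section IX.3]{Bh}, applied to one summand at a time, yields $\E\tr e^{-\theta\sum_iZ_i}\le Kp\,e^{-3M/(8q)}$. By Markov's inequality,
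\[
\Prob\Bigl(\lambda_{\min}\Bigl(\sum_iZ_i\Bigr)\le\frac{MK}2\Bigr)\le Kp\,e^{-M/(8q)}\le\frac\delta2 .
\]
Finally, $MK/2\ge\bT/8$.
\end{proof}

\begin{lemma}\label{lem:cross}
With probability at least $1-\delta/2$, we have $\|U^\top R\|\le s\sqrt{T_\delta\bT}$.
\end{lemma}

\begin{proof}
Fix unit vectors $a\in\mathbb R^p$ and $b\in\mathbb R^m$, and let $\gamma=\|CA^{K-1}\|^2\|\Gamma_\infty\|\le\sigma_e^2$. Since $\E x_{k+h}x_k^\top=A^h\E x_kx_k^\top$ and $\E x_kx_k^\top\preceq\Gamma_\infty$, the three parts of $b^\top r_k$ have covariances at lag $h\ge0$ bounded in absolute value by
\[
\sigma_v^2\mathbf 1_{h=0},\qquad \sigma_w^2\|F\|^2\mathbf 1_{h<K},\qquad \gamma\|A^h\| .
\]
The absolute row sums of their covariance matrices are thus at most $\sigma_v^2$, $2K\sigma_w^2\|F\|^2$ and $2\gamma\Phi/(1-\sqrt\rho)\le4\sigma_e^2$. The last step uses $\Phi\ge1$ and $1-\rho^K\le2K(1-\sqrt\rho)$. The triangle inequality in $L^2$ now gives
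\begin{equation}\label{cov}
\E\|Rb\|^2\le\bT s^2,\qquad\|\Cov(Rb)\|\le2Ks^2 .
\end{equation}

Let $U_j$ be the block column of $U$ with rows $u_{k-j}^\top$. Write $U_ja=Pg$ and $Rb=Sg$, where the standard Gaussian vector $g$ collects all normalized inputs and noises. Then $PP^\top=I$ and $a^\top U_j^\top Rb=g^\top P^\top Sg$. Let $\mu_i$ be the eigenvalues of the symmetric part of $P^\top S$. They sum to $\E\,a^\top U_j^\top Rb=0$, because $r_k$ is independent of $\bu_k$. By \eqref{cov}, $\sum_i\mu_i^2\le\|S\|_{\rm F}^2\le\bT s^2$ and $|\mu_i|\le\|S\|\le s\sqrt{2K}$.

Take $t=q\ell$ and $\theta=s^{-1}\sqrt{t/(2\bT)}$, so that $\theta|\mu_i|\le\frac14$. As $-\log(1-x)\le x+x^2$ for $|x|\le\frac12$,
\[
\E\exp\bigl(\theta\,a^\top U_j^\top Rb\bigr)=\prod_i(1-2\theta\mu_i)^{-1/2}\le\exp\Bigl(2\theta^2\sum_i\mu_i^2\Bigr)\le e^t .
\]
Hence $a^\top U_j^\top Rb$ exceeds $2t/\theta=s\sqrt{8t\bT}$ with probability at most $e^{-t}$. By Lemma~\ref{lem:net}, all $K$ blocks satisfy $\|U_j^\top R\|\le s\sqrt{32t\bT}$, except with probability $K9^{p+m}e^{-q\ell}$. This is at most $Ke^{-\ell}\le\delta/2$, since $e^\ell\ge9$. To finish, use $\|U^\top R\|\le\sqrt K\max_j\|U_j^\top R\|$.
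\end{proof}

\subsection{The proof of Theorem~\ref{thm:det}}

\begin{proof}
By \eqref{P}, the matrix
\[
(I-\hU\hU^\top)\,\cU=(I-\hU\hU^\top)(L-\widehat L)\cV\Sigma^{-1}
\]
has norm at most $\frac12$. Pythagoras' theorem gives $\|\hU^\top\cU z\|^2\ge\frac34\|z\|^2$ for all $z$, and by transposition the same holds for $\hV^\top\cV$. So the $n\times n$ matrices $X_1=\hU^\top O$ and $X_2=Q\hV$ have inverses of norm at most $\sqrt{4/(3\sigma)}$. By \eqref{fact}, the linear map $\Pi(M)\triangleq X_1^{-1}\hU^\top M\hV X_2^{-1}$ satisfies
\[
\Pi(H^-)=I,\qquad\Pi(H^+)=\bA,\qquad\|\Pi(M)\|\le\frac4{3\sigma}\|M\| .
\]

Put $E^\pm=\Pi(\widehat H^\pm-H^\pm)$, so that $\|E^\pm\|\le4\varepsilon/(3\sigma)$. Since $\Pi(\widehat H^-)=\Pi(\widehat L)=X_1^{-1}\widehat\Sigma X_2^{-1}$, condition \eqref{P} also gives $\|E^-\|\le\frac23$. Thus $\Pi(\widehat H^-)=I+E^-$ has an inverse of norm at most $3$. The matrix
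\[
\widetilde A\triangleq\Pi(\widehat H^-)^{-1}\Pi(\widehat H^+)=(X_2\widehat\Sigma^{-1/2})\,\widehat A\,(X_2\widehat\Sigma^{-1/2})^{-1}
\]
is similar to $\widehat A$. It equals $(I+E^-)^{-1}(\bA+E^+)$, so
\begin{equation}\label{key}
\widetilde A-\bA=(I+E^-)^{-1}\bigl(E^+-E^-\bA\bigr).
\end{equation}
Therefore $\|\widetilde A-\bA\|\le4(1+\|\bA\|)\varepsilon/\sigma\le\eta$.

Now we argue as Elsner~\cite{El} does. Let $\mu$ be an eigenvalue of one of $\widetilde A,\bA$, and let $M$ be the other matrix. Testing on the eigenvector gives $\sigma_n(M-\mu I)\le\eta$, while $\|M-\mu I\|\le\eta+2\|\bA\|$. Hence
\[
\min_{\nu\in\lambda(M)}|\nu-\mu|^n\le|\det(M-\mu I)|=\prod_{j=1}^n\sigma_j(M-\mu I)\le f(\eta)^n .
\]

The bound $\eta\le8\|H\|\varepsilon/\sigma^2$ holds because $\sigma$ and $\|H^+\|$ are at most $\|H\|$. For the last claim, $\widehat L$ is at least as close to $\widehat H^-$ as the rank-$n$ matrix $L$ is, so $\|L-\widehat L\|\le2\varepsilon$.
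\end{proof}

\subsection{The proof of Theorem~\ref{thm:single}}

\begin{proof}
Take $\delta=\exp(-\kappa\log^2(Kq)\log^2(\bT q))$. Since $K,q\ge3$, we have $\ell\le2\log(1/\delta)$, and so $T_\delta\le64\kappa\bT_0\log^2(\bT q)\le\bT$. Each block row of $\widehat H-H$ is a submatrix of $\widehat G-G$. By \eqref{ls} and Lemmas~\ref{lem:gram} and~\ref{lem:cross}, with probability at least $1-\delta$,
\[
\varepsilon\le\sqrt K\,\|\widehat G-G\|\le8s\sqrt{\frac{KT_\delta}{\bT}}\le\frac{\mathcal C}8\log(\bT q)\sqrt{\frac{K\bT_0}{\bT}} .
\]
This gives $\eta\le\Delta/\sqrt n$. Under the additional condition on $\bT$ it also gives $\varepsilon\le\sigma/4$. Apply Theorem~\ref{thm:det}.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:multi}}

\begin{proof}
Dividing all signals by $\sigma_u$, we may assume $\sigma_u=1$. The rows of $U$ with $k=K-1$ form an $N\times Kp$ standard Gaussian matrix. Its least singular value is below $\sqrt N-\sqrt{Kp}-x$ with probability at most $e^{-x^2/2}$~\cite[Theorem II.13]{DS}. As in~\cite{ZL}, it follows that $U$ has full column rank and $\|U^\dagger\|\le2/\sqrt N$, except with probability $\delta/3$. Condition on such a $U$.

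Write $R=R_v+R_w$, with rows $v_k^\top$ and $(F\bw_k)^\top$. Both parts are independent of $U$. Let $W$ be one of the $K$ blocks of size $p\times m$ of $U^\dagger R_v$. For unit $a,b$, the variable $a^\top Wb$ is a centered Gaussian of variance at most $4\sigma_v^2/N$. Apply Lemma~\ref{lem:net} with $t=(p+m)\log(27K/\delta)$ and $\tau=\sigma_v\sqrt{8t/N}$. Except with probability $\delta/3$, all these blocks have norm at most $2\tau\le\sigma_vC_1/(2K\sqrt N)$.

The covariance of $R_wb$ is block diagonal, and each block has trace at most $K\sigma_w^2\|F\|^2$. The rows of $R_w$ lie in the range of $C$, which has dimension at most $n$. So the same argument applies with $K\sigma_w^2\|F\|^2$ and $n$ in place of $\sigma_v^2$ and $m$. It bounds the blocks of $U^\dagger R_w$ by $\sigma_wC_2/(2K\sqrt N)$, except with probability $\delta/3$.

The matrix $\widehat H-H$ has $K_1(K_2+1)\le K\min\{K_1,K_2+1\}$ blocks. By \eqref{ls},
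\[
\varepsilon\le\sqrt{\min\{K_1,K_2+1\}}\;\frac{\sigma_vC_1+\sigma_wC_2}{2\sqrt{KN}} .
\]
Hence $\eta\le\Delta'/\sqrt{nK}$ and $\varepsilon\le\sigma\Delta'/(36\sqrt{nK})$. Apply Theorem~\ref{thm:det}.
\end{proof}

\subsection{The need for the perturbation condition in Theorem~\ref{thm:multi}}\label{app:ex}

Take $n=m=p=K_1=K_2=1$, unit variances, $A=D=0$, $C=1$ and $B=N^{-1/2}$. Then $\widehat A=\widehat G_2/\widehat G_1$, where $\widehat G=[\widehat G_0\ \widehat G_1\ \widehat G_2]$. Without \eqref{P}, the claim would be that $|\widehat A|\le\Delta'=18(C_1+C_2)$ with probability at least $1-\delta$. This $\Delta'$ is a constant multiple of $\sqrt{\log(81/\delta)}$ and does not depend on $N$.

The error \eqref{ls} does not involve $B$. By the central limit theorem, $\sqrt N(\widehat G-G)$ converges in law to a nondegenerate Gaussian vector $(g_0,g_1,g_2)$. So $\widehat A$ converges in law to $g_2/(1+g_1)$. For $x\ge1$, the event $\{|1+g_1|<1/x,\ 1<g_2<2\}$ has probability at least $c/x$, where $c>0$ is absolute. Thus $\liminf_{N}\Prob(|\widehat A|>\Delta')\ge c/\Delta'$, which exceeds $\delta$ when $\delta$ is small.

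\end{document}
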